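\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\widetilde{f}_L}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Compressive spectral embedding: both tails from one induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive spectral embedding, introduced by Ramasamy and Madhow, replaces the eigenvectors of an $n\times n$ matrix by a polynomial of the matrix applied to $O(\log n)$ random sign vectors. Their main theorem bounds the resulting distortion of pairwise distances. Its difficulty lies in a result that they cite, the Johnson--Lindenstrauss lemma for random signs. The shortest earlier proof of that lemma known to us bounds the upper tail by comparison with a Gaussian, and the lower tail by a separate fourth-moment argument. We give a self-contained proof of the embedding theorem, with its original constants, that needs neither step. Averaging over one row of the random matrix returns an exponential moment of the same form, with a shifted parameter. An induction of a few lines then bounds both tails together.
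\end{abstract}

\section{Introduction}

Many methods for clustering and classification represent each data point by its coordinates in the weighted eigenvectors of a matrix, and afterwards use only the distances between these representations. Ramasamy and Madhow \cite{RM} showed that such distances can be approximated without computing any eigenvectors. This paper gives a simpler proof of their guarantee.

Consider a symmetric $n\times n$ matrix $S$ with eigenpairs $(\lambda_l,v_l)$, and a weighting function $f$. The exact embedding consists of the rows of $E=[f(\lambda_1)v_1~\cdots~f(\lambda_n)v_n]$. The compressive embedding consists of the rows of $\Et=\ft(S)\Omega$, where $\ft$ is a polynomial within $\delta$ of $f$ on the spectrum and $\Omega$ is an $n\times d$ matrix of normalized random signs. Theorem~1 of \cite{RM} says that if
\begin{equation}\label{eq:dim}
d>\frac{(4+2\beta)\log n}{\epsilon^2/2-\epsilon^3/3},
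\end{equation}
then, with probability at least $1-n^{-\beta}$, all pairwise distances agree up to an additive error $\delta\sqrt2$ and a factor $\sqrt{1\pm\epsilon}$. The additive error comes from the triangle inequality. The factor $\sqrt{1\pm\epsilon}$ is imported from Achlioptas's version \cite{Ach} of the Johnson--Lindenstrauss (JL) lemma \cite{JL}. Nearly all of a complete proof is spent on that lemma, so it is the part that we simplify.

\medskip\noindent
{\bf Approach and Contributions:}
We need to show that, for a fixed vector $x$, the distortion $D(x)=\norm{\Omega^Tx}^2-\norm{x}^2$ is unlikely to be large in either direction. The usual proofs split $D(x)$ over the \emph{columns} of $\Omega$, and then have to study the square of a sum of signs. We remove the \emph{rows} of $\Omega$ one at a time instead. Two observations make this work:
\begin{itemize}
\item Each row has length exactly one, so its contribution to $D(x)$ is linear in that row. It can be averaged out of an exponential moment using $\cosh r\le e^{r^2/2}$, whatever the sign of the exponent.
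\item The cost of this averaging is a constant plus a multiple of the distortion of the remaining vector. It can therefore be absorbed into the parameter of the exponential moment.
\end{itemize}
The outcome is a scalar recursion, inequality \eqref{eq:rec} below, which yields the constant in \eqref{eq:dim} for both tails. Beyond elementary calculus and linear algebra, the proof uses only Markov's inequality and the union bound.

\section{Related work}

The algorithm, the theorem and its reduction to the JL lemma are due to Ramasamy and Madhow \cite{RM}. We reprove the reduction in order to be self-contained. Our contribution is the argument of Section~\ref{sec:random}.

We first discuss proofs of the JL lemma that treat the two tails separately. Achlioptas \cite{Ach} obtained \eqref{eq:dim} for random signs. He shows that the even moments of a weighted sum of signs are largest for equal weights, bounds them by Gaussian moments, and handles the lower tail through the fourth moment. Matou\v{s}ek \cite{Mat} and Indyk and Naor \cite{IN} gave shorter arguments for sub-Gaussian entries, without aiming at these constants.

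The simplest proof we know with the right leading constant is the one presented by Garivier and Pilliat \cite[Section~2]{GP}. It also starts from the bound on $\cosh$. For the upper tail, it writes $e^{\ell X^2}$ as a Gaussian integral, exchanges expectations and evaluates a second Gaussian integral. For the lower tail, it proves $\Ex X^4\le3$ and bounds $e^{-u}$ by a quadratic. Each tail then needs its own Chernoff parameter and its own estimate of a logarithm. (As written, the lower tail has exponent $d(\epsilon^2/4-3\epsilon^3/16)$, which must be refined to $d(\epsilon^2/4-\epsilon^3/6)$ to give \eqref{eq:dim}.) Our induction replaces both branches and leaves a single Chernoff computation. Their argument covers all $1$-sub-Gaussian entries of variance one. Ours exploits the constant length of the rows of a sign matrix.

We next turn to proofs that treat the tails together, by viewing $D(x)$ as a quadratic form with zero diagonal. Li \cite{Li} uses the unit length of the rows as we do, and then proves a vector-valued Hanson--Wright inequality by decoupling. Skorski and Temperoni \cite{ST} prove that all moments of $D(x)$ are Schur-concave in the squared coordinates of $x$. Our bound \eqref{eq:mgf} can also be deduced from their finer and longer analysis, so we claim novelty only for its proof.

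The closest work in technique is Ziemann's proof \cite{Zie} of the Hanson--Wright inequality. It averages out one variable at a time, as in the classical martingale argument of Azuma \cite{Azu}, and our first step is the same. Ziemann then linearizes each resulting square with a new Gaussian variable and diagonalizes the Gaussian quadratic form obtained at the end. In our setting the square has the same form as the quantity being bounded, which makes these steps unnecessary. We have not seen this closed recursion used to prove the JL lemma. For small $\epsilon$, the inequalities stated in \cite{Li} and \cite{Zie} give exponents $d\epsilon^2/64$ and $d\epsilon^2/8$, which do not suffice for \eqref{eq:dim}.

\section{Algorithm and analysis}

Let $S$ be a real symmetric $n\times n$ matrix, $n\ge2$, with $\T$ non-zero entries, eigenvalues $\lambda_l$ and orthonormal eigenvectors $v_l$. For a real function $h$ on the spectrum, put $h(S)=\sum_l h(\lambda_l)v_lv_l^T$. Fix a function $f$ and a polynomial $\ft(\lambda)=\sum_{r=0}^Lb_r\lambda^r$ with $L\ge1$. Let $\Omega$ be an $n\times d$ matrix with independent entries uniform on $\{\pm1/\sqrt d\}$, and define
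\[
E=[f(\lambda_1)v_1~\cdots~f(\lambda_n)v_n],\qquad
\Et=\ft(S)\Omega,\qquad
\delta=\max_l|f(\lambda_l)-\ft(\lambda_l)|.
\]
We write $e_k$ for the $k$-th coordinate vector of $\R^n$. Logarithms are natural.

\subsection{Compressive embedding}\label{sec:random}

Let $\omega_1,\dots,\omega_n\in\R^d$ be the rows of $\Omega$, so that $\Omega^Tx=\sum_kx_k\omega_k$. They are independent unit vectors. Comparing Taylor coefficients gives $\cosh r\le e^{r^2/2}$, and hence
\begin{equation}\label{eq:row}
\Ex\, e^{\langle z,\omega_k\rangle}=\prod_{j=1}^d\cosh\big(z_j/\sqrt d\big)\le e^{\norm{z}^2/(2d)}
\qquad\text{for all } z\in\R^d.
\end{equation}
For $x\in\R^n$, $\theta\in\R$ and $0\le s<1$, define
\begin{gather*}
D(x)=\norm{\Omega^Tx}^2-\norm{x}^2,\qquad
K(x,\theta)=\frac2d\log\Ex\exp\Big(\frac d2\,\theta D(x)\Big),\\
\phi(s)=\int_0^s\frac{u}{1-u}\,\mathrm{d}u=-s-\log(1-s).
\end{gather*}
We claim that, for $\theta$ of either sign,
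\begin{equation}\label{eq:mgf}
K(x,\theta)\le\phi\big(|\theta|\,\norm{x}^2\big)\qquad\text{whenever } |\theta|\,\norm{x}^2<1.
\end{equation}

\begin{proof}[Proof of \eqref{eq:mgf}]
We use induction on the number of non-zero coordinates of $x$, for all $\theta$ at once. For $x=0$ both sides vanish. Otherwise write $x=y+ae_k$ with $a\ne0$ and $y_k=0$. Since $\norm{\omega_k}=1$,
\[
D(x)=D(y)+2a\langle\Omega^Ty,\omega_k\rangle.
\]
Neither $\Omega^Ty$ nor $D(y)$ involves $\omega_k$. Averaging over this row alone, \eqref{eq:row} with $z=d\theta a\,\Omega^Ty$ gives
\[
\Ex_{\omega_k}\exp\Big(\frac d2\,\theta D(x)\Big)
\le\exp\Big(\frac d2\big[\theta D(y)+\theta^2a^2\norm{\Omega^Ty}^2\big]\Big).
\]
Substitute $\norm{\Omega^Ty}^2=D(y)+\norm{y}^2$ and average over the other rows to get
\begin{equation}\label{eq:rec}
K(x,\theta)\le K(y,\theta+\theta^2a^2)+\theta^2a^2\norm{y}^2.
\end{equation}
Put $s=|\theta|\,\norm{y}^2$ and $t=|\theta|a^2$, so that $s+t=|\theta|\,\norm{x}^2<1$. Then $|\theta+\theta^2a^2|\,\norm{y}^2\le s+st\le s+t<1$, so the induction hypothesis applies to the right side of \eqref{eq:rec}. As $\phi$ is increasing,
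\[
K(x,\theta)\le\phi(s+st)+st\le\phi(s+t).
\]
The last inequality holds because the interval $[s+st,\,s+t]$ has length $t(1-s)$, and the integrand $u/(1-u)$ is at least $s/(1-s)$ on it.
\end{proof}

Now let $\epsilon>0$, let $x$ be a unit vector, and take $\theta=\epsilon/(1+\epsilon)$. By Markov's inequality and \eqref{eq:mgf} at $\pm\theta$, each of the two events $\pm D(x)>\epsilon$ has probability at most $\exp(-\frac d2[\theta\epsilon-\phi(\theta)])$. Here
\begin{equation}\label{eq:rate}
\theta\epsilon-\phi(\theta)=\epsilon-\log(1+\epsilon)=\int_0^\epsilon\frac{u}{1+u}\,\mathrm{d}u
\ge\int_0^\epsilon u(1-u)\,\mathrm{d}u=\frac{\epsilon^2}2-\frac{\epsilon^3}3.
\end{equation}
Since $D(cx)=c^2D(x)$, it follows that every $x\in\R^n$, including $x=0$, satisfies
\begin{equation}\label{eq:tail}
\Pr\big(|D(x)|>\epsilon\norm{x}^2\big)\le2\exp\Big(-\frac d2\Big[\frac{\epsilon^2}2-\frac{\epsilon^3}3\Big]\Big).
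\end{equation}

\subsection{Polynomial approximation of embedding}\label{sec:poly}

For indices $p,q$, denote the exact and compressive distances by
\[
\rho_{pq}=\norm{E^T(e_p-e_q)},\qquad \widetilde\rho_{pq}=\norm{\Et^T(e_p-e_q)}.
\]
Both can be compared with the length of the non-random vector $x_{pq}=\ft(S)(e_p-e_q)$. Since $\ft(S)$ is symmetric, $\widetilde\rho_{pq}=\norm{\Omega^Tx_{pq}}$. Since $V=[v_1~\cdots~v_n]$ is orthogonal and $VE^T=f(S)$, we also have $\rho_{pq}=\norm{f(S)(e_p-e_q)}$. The symmetric matrix $\ft(S)-f(S)$ has all its eigenvalues in $[-\delta,\delta]$, so the triangle inequality gives
\begin{equation}\label{eq:add}
\big|\,\norm{x_{pq}}-\rho_{pq}\big|\le\norm{(\ft(S)-f(S))(e_p-e_q)}\le\delta\sqrt2.
\end{equation}

A column $c$ of $\Omega$ determines the corresponding column $\ft(S)c$ of $\Et$, which Horner's rule computes as follows. Start from $w=b_Lc$, and replace $w$ by $Sw+b_rc$ for $r=L-1,\dots,0$. Each of these $L$ steps reads $S$ once and costs $O(\T+n)$ flops. No other column is involved.

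\subsection{Performance guarantees}

Suppose that $0<\epsilon\le1$ and that $d$ satisfies \eqref{eq:dim}. The right side of \eqref{eq:tail} is then at most $2n^{-2-\beta}$. Take a union bound over the $n(n-1)/2$ vectors $x_{pq}$ with $p<q$. With probability at least $1-n^{-\beta}$,
\[
\sqrt{1-\epsilon}\,\norm{x_{pq}}\le\widetilde\rho_{pq}\le\sqrt{1+\epsilon}\,\norm{x_{pq}}\qquad\text{for all }p,q.
\]
Inserting \eqref{eq:add}, and recalling the operation count of Section~\ref{sec:poly}, completes the proof of the following theorem.

\begin{theorem}[Ramasamy and Madhow {\cite[Theorem~1]{RM}}]\label{thm:main}
Let $S$, $E$, $\Et=\ft(S)\Omega$ and $\delta$ be as above. Let $0<\epsilon\le1$, $\beta>0$, and let $d$ be an integer with $d>(4+2\beta)\log n/(\epsilon^2/2-\epsilon^3/3)$. With probability at least $1-n^{-\beta}$, the distance $\rho_{pq}$ between rows $p,q$ of $E$ and the distance $\widetilde\rho_{pq}$ between the same rows of $\Et$ satisfy
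\[
\sqrt{1-\epsilon}\,\big(\rho_{pq}-\delta\sqrt2\big)\le\widetilde\rho_{pq}\le\sqrt{1+\epsilon}\,\big(\rho_{pq}+\delta\sqrt2\big)
\]
for all $p,q$ simultaneously. Each column of $\Et$ can be computed separately from the others, using $L$ passes over $S$ and $O(L(\T+n))$ flops.
\end{theorem}

The ranges of $\epsilon$ and $\beta$, which are implicit in \cite{RM}, are those for which the statement is meaningful. For fixed $\epsilon$ and $\beta$, the smallest admissible $d$ is $O(\log n)$.

\subsection{Embedding general matrices}

Rectangular matrices reduce to Theorem~\ref{thm:main} as in \cite{RM}. Let $A=\sum_l\sigma_lu_lw_l^T$ be a singular value decomposition of an $m\times n$ matrix, where the sum runs over the positive singular values. Let $h$ be the odd function that agrees with $f$ on $(0,\infty)$. The symmetric matrix $S=[0~A^T;A~0]$ has eigenvectors $[w_l;\pm u_l]/\sqrt2$ with eigenvalues $\pm\sigma_l$, and its other eigenvalues are zero. Therefore
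\[
h(S)=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad B=\sum_lf(\sigma_l)u_lw_l^T.
\]
By orthonormality, the rows of $B$ have the same pairwise distances as the rows of the matrix with columns $f(\sigma_l)u_l$. The same holds for $B^T$ and the matrix with columns $f(\sigma_l)w_l$. Applying Theorem~\ref{thm:main} to $S$ and $h$ thus embeds both the rows and the columns of $A$ in dimension $O(\log(m+n))$.

\section{Implementation considerations}

The proof leaves some freedom in the choice of $\Omega$. Neither remark below is needed for Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Embedding dimension:}
Omitting the inequality in \eqref{eq:rate} shows that the theorem already holds for $d\ge(4+2\beta)\log n/(\epsilon-\log(1+\epsilon))$.

\medskip\noindent\textbf{Distribution of the rows:}
The induction uses only that the rows are independent unit vectors satisfying the upper bound in \eqref{eq:row}. The entries within a row may be dependent. For example, a uniform point on the unit sphere of $\R^d$ is a normalized sign vector multiplied by an independent, uniformly random orthogonal matrix. Conditioning on that matrix gives the bound in \eqref{eq:row}. Hence the theorem holds, with the same constants, for the spherical projections studied in \cite{Li}.

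\section{Conclusion}

We have proved the distance guarantee for compressive spectral embedding from first principles, with the dimension, failure probability and running time stated in \cite{RM}. The probabilistic work is done by the recursion \eqref{eq:rec}. Because it holds for both signs of the parameter, one induction replaces the Gaussian comparison for the upper tail and the moment calculation for the lower tail.

\end{document}
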